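# The Price of Positive Semi-definiteness in Vast Volatility Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A volatility matrix used for portfolio selection should be accurate in every element and positive semi-definite. Fan, Li and Yu (2012) observed that these goals conflict when the matrix is assembled pair by pair from high-frequency data. We prove that the conflict affects every pairwise method, linear or not, and we determine its size. Suppose that $p$ assets each have $n$ returns, the noise level is $\eta$, and the eigenvalues of the volatility matrix are at least $\kappa>0$. The best elementwise rate of a positive semi-definite pairwise estimator jumps from $n^{-1/4}$ to $n^{-1/5}$ as $p$ crosses the sharp threshold $(2/\pi-1/2)\sqrt{\kappa n}/\eta$. Above the threshold, the two usual projections turn every rate-optimal pairwise estimator into an inconsistent one. Without the eigenvalue bound, the rate is $\min(p^{1/8}n^{-1/4},n^{-1/5})$. Non-synchronized trading alone slows the rate from $n^{-1/2}$ to $n^{-2/5}$. Finally, a single illiquid asset limits the accuracy attainable for the other pairs, even when their prices are observed continuously.

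## 1 Introduction

The portfolio theory of Markowitz (1952) asks two things of an estimated volatility matrix. The first is accuracy. Under a gross-exposure constraint, the risk of the selected portfolio is controlled by the elementwise estimation error (Fan, Zhang and Yu, 2012). The second is positive semi-definiteness. Without it, some portfolios receive a negative variance and the allocation problem is not convex.

With high-frequency data, either requirement can be met on its own. Under microstructure noise, the best rate for one element is $n^{-1/4}$ (Gloter and Jacod, 2001). Multi-scale, pre-averaging and likelihood methods attain it (Zhang, 2006; Christensen, Kinnebrock and Podolskij, 2010; Aït-Sahalia, Fan and Xiu, 2010), and Tao, Wang and Zhou (2013) treat many assets at once. The resulting matrices can be indefinite. The realized kernel of Barndorff-Nielsen, Hansen, Lunde and Shephard (2011) is always positive semi-definite, as is a version of the pre-averaging estimator, but both converge at the rate $n^{-1/5}$. For a fixed number of assets the gap can be closed, by truncating eigenvalues (Varneskov, 2016) or by a joint likelihood (Shephard and Xiu, 2017).

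Fan, Li and Yu (2012) met the problem for a vast pool of assets. Their pairwise-refresh method makes good use of each pair's data. However, its output must be projected onto the positive semi-definite matrices, and they found that this gives back much of the gain. Their all-refresh method can avoid projection, but it lets the least liquid asset set the sample size for all. It is natural to hope that a better pairwise formula would avoid both losses.

We show that no such formula exists. We allow each off-diagonal element to be an arbitrary function of the data of its two assets, and each diagonal element to be an arbitrary function of all the data. Within this class we find the minimax rate under positive semi-definiteness, and the number of assets at which the rate $n^{-1/4}$ is lost. We also show that the distortion by projections and the influence of the least liquid asset are unavoidable.

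The rate $n^{-1/5}$ has previously been derived from the bias and variance of particular estimators. We know of no lower bound covering nonlinear methods, or of a result on how the rate depends on $p$. The closest results of a general kind concern entrywise maps that preserve positivity, from Schoenberg (1942) to the cost of positive definite thresholding found by Damase and Pascoe (2026). Those maps act on a given matrix, whereas our estimators act on two whole price records. Hansen (2026) shows that projecting an entrywise perturbed correlation matrix is consistent on average over the entries. Our results concern the worst entry.

Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. The appendix contains the conditions and all proofs.

## 2 Portfolio Optimization and Pairwise Estimation

### 2.1 Problem setup

The latent log-prices are $X_t=\Sigma^{1/2}W_t$, $0\le t\le1$, where $W$ is a standard Brownian motion in $\mathbb R^p$. For a fixed $\kappa\in[0,1)$, the volatility matrix belongs to
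$$\mathcal C_\kappa=\{\Sigma:\ \Sigma\succeq\kappa I,\ \max_i\Sigma_{ii}\le1\}.$$
Until Section 3.3, the data are the $n$ returns of
$$X^o_{l/n}=X_{l/n}+\eta\,\xi_l,\qquad l=0,\dots,n,\tag{1}$$
where $\eta>0$ is known and the $\xi_l$ are independent $N(0,I)$ vectors, independent of $W$. Our lower bounds remain valid in any model that contains this one, such as that of Fan, Li and Yu (2012). The upper bounds show that they are sharp in this model.

The sine transform of the returns,
$$y_k=\sqrt{\frac{2n}{n+1}}\sum_{l=1}^n\sin\Big(\frac{\pi kl}{n+1}\Big)\big(X^o_{l/n}-X^o_{(l-1)/n}\big),\qquad k=1,\dots,n,$$
is invertible and diagonalizes their tridiagonal autocovariance. The $y_k$ are independent, with
$$y_k\sim N(0,\Sigma+\nu_kI),\qquad \nu_k=4n\eta^2\sin^2\frac{\pi k}{2(n+1)}\asymp\frac{k^2}{n}.\tag{2}$$

### 2.2 Pairwise estimators and their elementwise error

For an estimate $A$ and a portfolio $w$,
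$$|w^TAw-w^T\Sigma w|\le\sum_{i,j}|w_i||w_j||A_{ij}-\Sigma_{ij}|.$$
We therefore measure accuracy by
$$\operatorname{err}(A)=\sup_{\Sigma\in\mathcal C_\kappa}\max_{i,j}\big\{E(A_{ij}-\Sigma_{ij})^2\big\}^{1/2}.$$
A lower bound for this quantity also holds with the maximum inside the expectation.

A symmetric estimator $A$ is **pairwise** if, for $i\ne j$, the element $A_{ij}$ is a measurable function of the returns of assets $i$ and $j$ and of a common auxiliary variable $\omega$. This variable is independent of the data and has a fixed law. The function may depend on $i,j,n,p,\kappa,\eta$ and on the trading times of all assets. The diagonal of $A$ is unrestricted.

The class contains the two-scale, multi-scale, realized kernel, pre-averaging and pairwise likelihood estimators, provided their tuning parameters are deterministic or computed from the pair. It is closed under entrywise thresholding and under adding any data-dependent diagonal matrix. We study
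$$\mathcal E_\kappa(n,p)=\inf\{\operatorname{err}(A):\ A\text{ is pairwise and }A\succeq0\text{ almost surely}\}.$$
Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$, $\eta$ and, where they appear, $\delta$ and $L$. The constants implied by $\asymp$ are of the same kind.

## 3 Positive Semi-definite Estimation Using High Frequency Data

### 3.1 The critical number of assets

For $\kappa>0$, define
$$p_*=\sum_{k=1}^n\Big(1-\sqrt{\frac{\nu_k}{\kappa+\nu_k}}\Big)^2=(1+o(1))\Big(\frac2\pi-\frac12\Big)\frac{\sqrt{\kappa n}}{\eta}.\tag{3}$$

**Theorem 1.** *Let $\kappa,\delta\in(0,1)$. Under Condition 1, for all large $n$ and uniformly in $p$,*
$$\mathcal E_\kappa(n,p)\asymp\begin{cases}n^{-1/4},&2\le p\le(1-\delta)p_*,\\[2pt] n^{-1/5},&p\ge(1+\delta)p_*.\end{cases}$$

Below the threshold, positive semi-definiteness costs nothing in rate. Just above it, the full loss is incurred, and the rate of the realized kernel is the best possible. The threshold is of practical size. With $n=23400$, noise of five basis points, and $\sqrt\kappa$ equal to one percent a day, the right side of (3) is about 420 assets.

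The formula has a simple interpretation. When $\Sigma=\kappa I$, a data-dependent unit vector $v$ can move the standardized coefficients $v^Ty_k/\sqrt{\kappa+\nu_k}$ a distance of about $\sqrt p$ from a Gaussian sample. This is the radius found in projection pursuit by Montanari and Zhou (2022). To make the portfolio look like pure noise, its $k$th coefficient must shrink by the factor $\sqrt{\nu_k/(\kappa+\nu_k)}$. The squared distance needed is $p_*$.

Without a bound on the smallest eigenvalue, the loss sets in gradually.

**Theorem 2.** *Under Condition 1, for all large $n$ and uniformly in $p\ge2$,*
$$\mathcal E_0(n,p)\asymp\min\{p^{1/8}n^{-1/4},\ n^{-1/5}\}.$$

### 3.2 Distortion caused by projections

Write $A=A^+-A^-$ for the decomposition into positive and negative spectral parts. Fan, Li and Yu (2012) consider two projections. The first truncates the negative eigenvalues, which gives $A^+$. The second adds a multiple of the identity to the correlation matrix and rescales. When $D=\operatorname{diag}(A)$ is positive, it gives
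$$A^\flat=\frac{A+\lambda D}{1+\lambda}.$$
We allow any data-dependent $\lambda\ge0$ for which $A^\flat\succeq0$.

**Theorem 3.** *Let $\kappa,\delta\in(0,1)$ and $p\ge(1+\delta)p_*$. Under Condition 1, for all large $n$, every pairwise $A$ with $\operatorname{err}(A)\le\varepsilon$ satisfies*
$$\sup_{\Sigma\in\mathcal C_\kappa}\frac{E\operatorname{tr}A^-}{p}\ge c\min\Big\{1,\frac1{n\varepsilon^4}\Big\}-C\varepsilon.\tag{4}$$
*If $\varepsilon=Ln^{-1/4}$ for a fixed $L$, then $\operatorname{err}(A^+)\ge c$ and $\operatorname{err}(A^\flat)\ge c$ for all large $n$.*

Thus either projection makes a rate-optimal pairwise estimator inconsistent in worst-case elementwise error. Once $\varepsilon\ll n^{-1/5}$, a more accurate input forces a larger lower bound on the distortion.

### 3.3 Non-synchronized trading

We now remove the noise and let two equal groups of assets trade alternately, with $n$ returns each. The pairwise estimator of Hayashi and Yoshida (2005) then has error $O(n^{-1/2})$.

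**Theorem 4.** *Let $\kappa\in(0,1)$. Under Condition 2, for all large $n$ and uniformly in even $p\ge2n$,*
$$\mathcal E_\kappa(n,p)\asymp n^{-2/5}.$$

Next let assets $1,\dots,p$ be observed continuously and without noise, so that their covariances can be computed exactly. Add one illiquid asset, labelled $0$, which is observed as in (1) with $\eta\ge0$. Put
$$n_0=\sum_{k=1}^n\frac1{\kappa(\kappa+\nu_k)}.$$
This is of order $\sqrt n$ if $\eta>0$, and of order $n$ if $\eta=0$.

**Theorem 5.** *Let $\kappa\in(0,1)$ and $p\ge\max(2,96n_0)$. Under Condition 3, every positive semi-definite pairwise $A$ with $\operatorname{err}(A)\le(1-\kappa)/3$ satisfies*
$$\sup_{\Sigma\in\mathcal C_\kappa}\ \max_{1\le i<j\le p}\big\{E(A_{ij}-\Sigma_{ij})^2\big\}^{1/2}\ge\frac{\kappa}{16\sqrt{n_0}}.$$

The liquid block is therefore held to the rate of the illiquid asset: $n^{-1/4}$ with noise and $n^{-1/2}$ without. This weakness of the all-refresh method is shared by every consistent positive semi-definite pairwise method, whatever synchronization it uses.

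### 3.4 Comparisons between local and global methods

Letting each element consult further assets does not help unless it consults many.

**Corollary 1.** *Let $\kappa\in(0,1)$ and assume Condition 1. Let $A\succeq0$, and let each off-diagonal $A_{ij}$ use assets $i$, $j$ and a nonrandom set $B_{ij}$ of at most $s$ others, where $s\ge1$. If $p\ge16sp_*^2$, then $\operatorname{err}(A)\ge cn^{-1/5}$ for all large $n$.*

A global method does escape these bounds. Let $\tilde A$ be a positive semi-definite matrix nearest to $A$ in the maximum norm, as in Datta and Zou (2017). Since $\Sigma$ is a candidate, $|\tilde A-\Sigma|_\infty\le2|A-\Sigma|_\infty$. For the estimator (14) below, Bernstein's inequality then gives $\operatorname{err}(\tilde A)\le Cn^{-1/4}\sqrt{\log p}$ whenever $\log p\le\sqrt n$. Above the threshold and for polynomial $p$, global methods thus beat all positive semi-definite pairwise methods by a power of $n$.

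## 4 Conclusion

For a vast pool of assets, an estimator cannot be pairwise, positive semi-definite and rate-optimal at once. Under microstructure noise, the three properties become incompatible at the number of assets given in (3). Beyond it, the choice of projection decides whether a rate-optimal estimate stays elementwise consistent. We have not treated the window $p=(1+o(1))p_*$, or the exact threshold under time-varying volatility.

## APPENDIX. Conditions and Proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the $L^2$ norm. Also, $\langle A,B\rangle=\operatorname{tr}AB$.

### A.1 Conditions

In each condition the latent prices are as in Section 2.1, and the data are the returns.

**Condition 1.** All assets are observed as in (1), with $\eta>0$.

**Condition 2.** There is no noise. Half of the assets are observed at the times $2l/(2n+1)$ and the other half at the times $(2l+1)/(2n+1)$, for $l=0,\dots,n$.

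**Condition 3.** Asset $0$ is observed as in (1), with $\eta\ge0$. Assets $1,\dots,p$ are observed continuously without noise.

Under Condition 1, let $y_{ik}$ be the coordinates of $y_k$.

Under Condition 2, divide the returns by the square root of their duration. The return vectors of two assets in different groups have cross-covariance $\Sigma_{ij}\Gamma$, where $\Gamma$ is the $n\times n$ bidiagonal matrix with entries $1/2$. Its singular values are $c_k=\cos(\pi k/(2n+1))$. Let $y_{ik}$ be the coordinates of the returns in the left singular basis for one group and in the right singular basis for the other.

Under Condition 3, define $y_{ik}$ by the sine transform on the grid $l/n$. The remaining data of a liquid asset are its Brownian bridges between grid points.

**The prior.** All lower bounds use the following prior on $\mathcal C_\kappa$, and expectations in their proofs include it. Let $\tau=1-\kappa$. Let the rows $U_i$ of $U$ be independent and uniform on the unit sphere of $\mathbb R^5$, and set
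$$\Sigma=\kappa I+\tau UU^T.$$
For $i\ne j$, the variable $\rho=U_i^TU_j$ has density $\frac34(1-\rho^2)$ on $(-1,1)$.

Realize the prices as $X=\sqrt\tau\,UF+\sqrt\kappa\,B$, with independent standard Brownian motions $F$ and $B$. Then
$$y_{ik}=\sqrt\tau f_{ik}+\sqrt{t_{ik}}\,z_{ik}.\tag{5}$$
Here $t_{ik}=\kappa+\nu_k$ for an asset observed as in (1), and $t_{ik}=\kappa$ otherwise. We write $t_k$ when it does not depend on $i$. The matrix $Z=(z_{ik})$ has independent standard normal entries and is independent of $(U,F,\omega)$. Its rows are $Z_i$ and its columns are $z_k$.

Given $U$, the pairs $(f_{ik},f_{jk})$ are Gaussian and independent over $k$, with unit variances and correlation $c_k^{ij}\rho$. We have $c_k^{ij}=c_k$ across the two groups of Condition 2, and $c_k^{ij}=1$ otherwise. Finally, put $\Delta=A-\Sigma$ and $H_k=z_kz_k^T-I$.

### A.2 Lemmas

Lemma 1 assigns frequency weights to an arbitrary pairwise estimator. Lemmas 2 and 3 show that, against a rotation-equivariant test matrix, the estimator acts like the quadratic estimator with those weights. This is in the spirit of the linearization of kernel random matrices (El Karoui, 2010; Cheng and Singer, 2013), but it needs no smoothness or special form of the estimator. Lemmas 4 and 5 construct the test matrices.

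**Lemma 1.** *Let $A$ be pairwise with $\operatorname{err}(A)\le\varepsilon$. Let $i\ne j$, with $i=0$ under Condition 3. Define $a_k^{ij}=E[\Delta_{ij}z_{ik}z_{jk}]/\sqrt{t_{ik}t_{jk}}$. Then*
$$\Big|\sum_kc_k^{ij}a_k^{ij}-1\Big|\le\frac{3\varepsilon}{2\tau},\qquad |a^{ij}|\le4\varepsilon,\qquad\sum_kt_{ik}t_{jk}(a_k^{ij})^2\le\varepsilon^2.\tag{6}$$

**Proof.** The last bound is Bessel's inequality. Under Condition 3, the bridges of the single asset $j$ are independent of $U$, $Z$ and all the $y$'s, so we absorb them into $\omega$.

Condition on $U$. Let $V$ be the covariance matrix of $(y_{ik},y_{jk})$, and let $x=V^{-1}(y_{ik},y_{jk})^T$. The score for the off-diagonal entry of $V$ is $s_k=x_1x_2-(V^{-1})_{12}$. Gaussian conditioning in (5) gives
$$E[z_{ik}z_{jk}\mid U,\omega,(y_{il},y_{jl})_{l\le n}]=\sqrt{t_{ik}t_{jk}}\,s_k.$$
Hence $a_k^{ij}=E[\Delta_{ij}s_k]$.

Given $U$, the $s_k$ are independent and centered, with variance at most $2\lambda_{\min}(V)^{-2}\le2(1-|\rho|)^{-2}$. Bessel's inequality given $U$, followed by Jensen's inequality, yields
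$$|a^{ij}|\le\sqrt2\,\varepsilon\,E(1-|\rho|)^{-1}=\tfrac94\sqrt2\,\varepsilon\le4\varepsilon.$$

Since $\Sigma_{ii}=\Sigma_{jj}=1$, the bias of $A_{ij}$ is a function $b$ of $\Sigma_{ij}=\tau\rho$ alone, and $|b|\le\varepsilon$. The Gaussian likelihood ratio is differentiable in $L^2$, so
$$1+b'(\tau\rho)=\sum_kc_k^{ij}E[\Delta_{ij}s_k\mid U].$$
We average over $\rho$ and integrate by parts, as in the van Trees inequality:
$$|Eb'(\tau\rho)|=\frac{3}{2\tau}\Big|\int_{-1}^1\rho\,b(\tau\rho)\,d\rho\Big|\le\frac{3\varepsilon}{2\tau}.\qquad\square$$

A **test matrix** is a square-integrable $M=M(Z)\succeq0$ with two properties: $M(OZ)=OM(Z)O^T$ for every orthogonal $O$, and $M$ is unchanged when a column of $Z$ changes sign.

**Lemma 2.** *Let $M$ be a test matrix and $\mu_k=E[M_{12}z_{1k}z_{2k}]$. For $i\ne j$,*
$$E[M_{ij}\mid Z_i,Z_j]=\sum_k\mu_kz_{ik}z_{jk}+h(Z_i,Z_j),\qquad\|h\|_2^2\le\frac{6\,EM_{12}^2}{p+1}.$$

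**Proof.** By permutation symmetry we may take $(i,j)=(1,2)$. The conditional expectation is odd in $Z_1$ and in $Z_2$, so its Hermite expansion has odd degree in each. By the column symmetry, its part of degree $(1,1)$ is the displayed sum. Let $h_1$ be its part of degree at least three in $Z_1$. By symmetry, $\|h\|_2^2\le2\|h_1\|_2^2$.

For a unit vector $u\perp e_2$, take $O$ with first two rows $u$ and $e_2$. Equivariance gives
$$E[u^TMe_2\,h_1(Z^Tu,Z_2)]=E[M_{12}h_1(Z_1,Z_2)]=\|h_1\|_2^2.$$
Average over $u$ uniform on the unit sphere of $e_2^\perp$, and put $J=E_u[u\,h_1(Z^Tu,Z_2)]$. Then
$$\|h_1\|_2^4=(E[J^TMe_2])^2\le(p-1)EM_{12}^2\cdot E|J|^2.$$
Let $h_{1,d}$ be the part of $h_1$ of degree $d$ in $Z_1$, and let $u'$ be an independent copy of $u$. Mehler's formula gives
$$E|J|^2=\sum_{d\ge3}E(u^Tu')^{d+1}\|h_{1,d}\|_2^2\le E(u^Tu')^4\,\|h_1\|_2^2=\frac{3\|h_1\|_2^2}{(p-1)(p+1)}.$$
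Combining the last two displays proves the lemma. $\square$

**Lemma 3.** *Assume Condition 1 or 2, and let $A$ be pairwise with $\operatorname{err}(A)\le\varepsilon$. Let $a$ be the average of $a^{ij}$ over $i\ne j$, and let $P$ project onto the orthogonal complement of the columns of $U$. If $M$ is a test matrix with $E\|M\|_F^2\le K^2/p$, then*
$$E\langle A,PMP\rangle\le\kappa E\operatorname{tr}M+\sum_kt_ka_kE\langle M,H_k\rangle+9K\varepsilon.\tag{7}$$

**Proof.** First, $\langle\Sigma,PMP\rangle=\kappa\operatorname{tr}PMP\le\kappa\operatorname{tr}M$.

By equivariance, $EM^2$ is a multiple of $I$. Moreover, $I-P$ has rank at most five and is independent of $M$. Therefore
$$E\|M-PMP\|_F^2\le2E\|(I-P)M\|_F^2\le10K^2/p^2.$$
Since $E\|\Delta\|_F^2\le p^2\varepsilon^2$, replacing $E\langle\Delta,PMP\rangle$ by $E\langle\Delta,M\rangle$ costs at most $\sqrt{10}K\varepsilon$. By Cauchy–Schwarz, the diagonal contributes at most $K\varepsilon$ to $E\langle\Delta,M\rangle$.

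For $i\ne j$, the element $\Delta_{ij}$ depends on $Z$ only through $Z_i$ and $Z_j$. Lemma 2 and the bound $p(p-1)EM_{12}^2\le K^2/p$ give
$$\sum_{i\ne j}E[\Delta_{ij}M_{ij}]\le p(p-1)\sum_kt_ka_k\mu_k+\sqrt6K\varepsilon.$$
The first term on the right equals
$$\sum_kt_ka_kE\langle M,H_k\rangle-\sum_iE\Big[M_{ii}\sum_kt_ka_k(z_{ik}^2-1)\Big].$$
By (6), the subtracted term is at most $\sqrt2K\varepsilon$ in absolute value. Finally, $\sqrt{10}+1+\sqrt6+\sqrt2<9$. $\square$

**Lemma 4.** *Let $\delta\in(0,1)$, and let $\theta_k\in[0,1]$ satisfy $\sum_k\theta_k^2\le(1-\delta)p$ and $\sum_k\theta_k\le Lp$. For $p\ge p_0(\delta,L)$, there is a test matrix with $E\operatorname{tr}M=1$, $\|M\|\le C/p$ and*
$$\big|E\,z_k^TMz_k-(1-\theta_k)^2\big|\le C\theta_k/\sqrt p\qquad\text{for all }k.\tag{8}$$

**Proof.** We use the resolvent method for sample covariance matrices (Silverstein and Bai, 1995), with weights chosen to produce (8). Replacing any $\theta_k=1$ by $1-1/p$, we may assume that all $\theta_k<1$.

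*Step 1: the weights.* Choose $\varphi\in(0,\pi/2)$ with $\cos^2\varphi=(1-\delta)/(1-\delta/2)$, and put $m=e^{\mathrm i\varphi}$. Define $u_k\ge0$ by $|1+u_km|=(1-\theta_k)^{-1}$. Since $|1+u_km|\ge1+u_k\cos\varphi$,
$$\frac{u_k}{|1+u_km|}=u_k(1-\theta_k)\le\frac{\theta_k}{\cos\varphi},\qquad\text{and so}\quad\min(1,u_k)\le C\theta_k.\tag{9}$$
For $\operatorname{Im}x>0$, let $\Psi(x)=-1/x+p^{-1}\sum_ku_k/(1+u_kx)$. Then
$$\operatorname{Im}\Psi(x)=\operatorname{Im}x\,\Big(\frac1{|x|^2}-\frac1p\sum_k\frac{u_k^2}{|1+u_kx|^2}\Big).\tag{10}$$
By (9), $p^{-1}\sum_ku_k^2/|1+u_km|^2\le1-\delta/2$. Hence $\zeta=\Psi(m)$ satisfies $\operatorname{Im}\zeta\ge c$ and $|\zeta|\le C$.

Let $S=p^{-1}\sum_ku_kz_kz_k^T$ and $G=(S-\zeta I)^{-1}$. Let $G_k$ be the same resolvent with the $k$th summand removed. Put
$$m_k=z_k^TG_kz_k/p,\qquad g=E\operatorname{tr}G/p,\qquad M=\frac{\operatorname{Im}G}{p\operatorname{Im}g}.$$
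Then $M$ is a test matrix with $E\operatorname{tr}M=1$.

*Step 2: preliminary bounds.* All these resolvents have norm at most $1/\operatorname{Im}\zeta$. For $\lambda\ge0$ we have $\operatorname{Im}\{\zeta/(\lambda-\zeta)\}\ge0$. Thus $\operatorname{Im}(\zeta x)\ge0$ for $x\in\{m_k,g\}$, and
$$|1+u_kx|\ge\operatorname{Im}\zeta/|\zeta|\ge c.\tag{11}$$

At most $(1-\delta/2)p$ indices have $\theta_k^2>1-\delta/2$. For the others, $u_k\le C\theta_k$, so their part of $S$ has expected trace at most $Cp$. By Markov's inequality and interlacing, with probability at least $1/2$, at least $\delta p/4$ eigenvalues of $S$ lie below a constant. Therefore $\operatorname{Im}g\ge c$ and $\|M\|\le C/p$. Together with (9) and (11), this also gives $u_k/|1+u_kg|\le C\theta_k$.

The Sherman–Morrison formula gives
$$|\operatorname{tr}G-\operatorname{tr}G_k|=\frac{u_k|z_k^TG_k^2z_k|}{p|1+u_km_k|}\le C\min\{1,\ u_k|z_k|^2/p\}.$$
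The first bound in the minimum uses $\operatorname{Im}m_k=\operatorname{Im}\zeta\,|G_kz_k|^2/p$, and the second uses (11). So $\|\operatorname{tr}G-\operatorname{tr}G_k\|_2\le C\theta_k$, and the Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}G)\le Cp$. Given $G_k$, the variable $m_k$ has mean $\operatorname{tr}G_k/p$ and variance at most $C/p$. Consequently,
$$\|m_k-g\|_2\le C/\sqrt p,\qquad|Em_k-g|\le C\theta_k/p.\tag{12}$$

*Step 3: $g$ is close to $m$.* We have $z_k^TGz_k/p=m_k/(1+u_km_k)$. Taking the expected trace in $I+\zeta G=SG$ gives
$$1+\zeta g=\frac1p\sum_kE\frac{u_km_k}{1+u_km_k}=\frac1p\sum_k\frac{u_kg}{1+u_kg}+r.$$
The $k$th summands differ by $E[u_k(m_k-g)/\{(1+u_km_k)(1+u_kg)\}]$, which is $O(\theta_k/\sqrt p)$ by Step 2. Hence $|r|\le C/\sqrt p$, and $\Psi(m)-\Psi(g)=r/g$.

For large $p$ it follows that $\operatorname{Im}\Psi(g)\ge0$. By (10), $p^{-1}\sum_ku_k^2/|1+u_kg|^2\le|g|^{-2}$. Now
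$$\Psi(g)-\Psi(m)=(g-m)\Big\{\frac1{gm}-\frac1p\sum_k\frac{u_k^2}{(1+u_kg)(1+u_km)}\Big\}.$$
By Cauchy–Schwarz, the expression in braces has modulus at least $(1-\sqrt{1-\delta/2})/|g|$. Therefore $|g-m|\le C/\sqrt p$.

*Step 4: proof of (8).* Write
$$\frac{m_k}{1+u_km_k}-\frac g{1+u_kg}=(m_k-g)(1+R_k),\qquad R_k=\frac1{(1+u_km_k)(1+u_kg)}-1.$$
By (11), $|R_k|\le C\min\{1,u_k(|m_k|+|g|)\}$, so $\|R_k\|_2\le C\theta_k$. Take expectations and imaginary parts, divide by $\operatorname{Im}g$, and use (12). This gives
$$E\,z_k^TMz_k=|1+u_kg|^{-2}+O(\theta_k/\sqrt p).$$
The bounded numbers $(1+u_kg)^{-1}$ and $(1+u_km)^{-1}$ differ by at most $C\theta_k|g-m|$. Since $|1+u_km|^{-2}=(1-\theta_k)^2$, (8) follows. $\square$

**Lemma 5.** *Let $p\ge2$, $d_k\in[0,1/2]$ and $\sum_kd_k^2\le Lp$. There is a test matrix with $E\langle M,H_k\rangle=-d_k$ for all $k$ and $E\|M\|_F^2\le C/p$.*

**Proof.** Let $Q=p^{-1}\sum_kx_kH_k$ and $M=(I-Q)^2/p$, with $x_k$ to be chosen. The $H_k$ are independent and centered, with $EH_k^2=(p+1)I$ and $E\operatorname{tr}H_k^3=p^3+3p^2+4p$. Hence
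$$-pE\langle M,H_k\rangle=2(p+1)x_k-(p+3+4/p)x_k^2.$$
The right side is zero at $x_k=0$ and at least $pd_k$ at $x_k=d_k$. Choose $x_k\in[0,d_k]$ at which it equals $pd_k$.

We have $E\operatorname{tr}H_k^4\le Cp^4$ and $\operatorname{tr}(H_kH_lH_kH_l)\le\operatorname{tr}(H_k^2H_l^2)$. It follows that
$$E\operatorname{tr}Q^4\le C\sum_kx_k^4+\frac Cp\Big(\sum_kx_k^2\Big)^2\le Cp.$$
Thus $E\|M\|_F^2\le8(p+E\operatorname{tr}Q^4)/p^2\le C/p$. $\square$

### A.3 Proof of Theorem 3

For $\beta\in[0,1]$, define $\theta_k(\beta)\in[0,1]$ by $(1-\theta_k)^2=(\nu_k-\beta)_+/t_k$. Then
$$t_k\{1-(1-\theta_k)^2\}=\kappa+\min(\nu_k,\beta).$$
In particular, $\theta_k\le(\kappa+\beta)/t_k$ and $\sum_k\theta_k\le C\sqrt n$. By (2) and dominated convergence,
$$\frac1{\sqrt n}\sum_k\theta_k(\beta)^2\to\frac1{\pi\eta}\int_0^\infty\Big(1-\sqrt{\frac{(x^2-\beta)_+}{\kappa+x^2}}\Big)^2dx.$$
At $\beta=0$ the integral is $(2-\pi/2)\sqrt\kappa$, which proves (3).

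The limit is continuous in $\beta$, and each $\theta_k$ increases with $\beta$. Hence there is $\beta_0>0$ such that, for large $n$ and all $\beta\le\beta_0$,
$$\sum_k\theta_k(\beta)^2\le(1+\delta/2)p_*\le(1-\delta/4)p.$$

Take $M$ from Lemma 4 and apply Lemma 3. The left side of (7) is at least $-CE\operatorname{tr}A^-/p$. By (6), the errors in (8) contribute at most $C\sum_k|t_ka_k|\theta_k/\sqrt p\le C\varepsilon$ to the right side. Using (6) again,
$$\frac Cp E\operatorname{tr}A^-\ge\sum_ka_k\{\kappa+\min(\nu_k,\beta)\}-\kappa-C\varepsilon\ge\beta-\sum_ka_k(\beta-\nu_k)_+-C\varepsilon.$$
At most $C\sqrt{n\beta}$ indices have $\nu_k<\beta$, so the last sum is at most $C\varepsilon\beta(n\beta)^{1/4}$. Choose $\beta=\min\{\beta_0,c/(n\varepsilon^4)\}$, with $c$ so small that this bound is at most $\beta/2$. This proves (4) for the average over the prior, and hence for the supremum.

Now let $\varepsilon=Ln^{-1/4}$. Since $\operatorname{tr}(A^+-\Sigma)=\operatorname{tr}A^-+\operatorname{tr}\Delta$, (4) gives $\operatorname{err}(A^+)\ge c$.

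For $A^\flat$, put the prior on the first $q=\lceil(1+\delta)p_*\rceil$ assets. Make the other assets independent with unit variance, and absorb them into $\omega$. A subscript $q$ denotes the leading $q\times q$ block. The variable $T=\operatorname{tr}(A_q)^-/q$ satisfies
$$ET\ge c,\qquad ET^2\le E\|\Delta_q\|_F^2/q\le q\varepsilon^2\le C.$$
By the Paley–Zygmund inequality, $P(T\ge c)\ge c$ for a smaller $c$.

The relation $A_q+\lambda D_q\succeq0$ implies $qT\le\lambda\operatorname{tr}D_q$, and $\operatorname{tr}D_q/q\to1$ in probability. So $\lambda\ge c$ with probability at least $c$. Also $\|\Sigma_q-I\|_F^2\ge\tau^2(q^2/5-q)$, because $UU^T$ has trace $q$ and rank at most five. Finally,
$$\|A_q^\flat-\Sigma_q\|_F\ge\frac\lambda{1+\lambda}\|\Sigma_q-I\|_F-\|\Delta_q\|_F.$$
As $\|\Delta_q\|_F=o_P(q)$, the right side exceeds $cq$ with probability at least $c$. Hence $\operatorname{err}(A^\flat)\ge c$. $\square$

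### A.4 Proof of Theorem 1

*Lower bounds.* Let $A\succeq0$ be pairwise with $\operatorname{err}(A)\le\varepsilon$. We may assume $\varepsilon\le\tau/3$. If $p\ge(1+\delta)p_*$, then (4) with $A^-=0$ gives $\varepsilon\ge cn^{-1/5}$. For every $p\ge2$, (6) recovers the classical bound $\varepsilon\ge cn^{-1/4}$, since
$$\tfrac12\le\sum_ka_k\le5\varepsilon\Big(\sum_k(1+t_k)^{-2}\Big)^{1/2}\le C\varepsilon n^{1/4}.$$

*Upper bound above the threshold.* We use a version of the estimator of Kunitomo and Sato (2013),
$$A=\frac1N\sum_{k\le N}y_ky_k^T.\tag{13}$$
It is pairwise and positive semi-definite, with error at most $C(N^{-1/2}+N^2/n)$. Take $N=\lceil n^{2/5}\rceil$.

*Upper bound below the threshold.* Let $t_k=\kappa+\nu_k$ and $\theta_k^0=1-\sqrt{\nu_k/t_k}$, so that $\theta_k^0\le\kappa/t_k$. Put $\ell=1-\delta/2$, $\theta_k=\ell\theta_k^0$ and $u_k=\theta_k/(1-\theta_k)$. Define
$$A=\frac1\Lambda\sum_k\frac{u_k}{t_k}(y_ky_k^T-\nu_kI),\qquad\Lambda=\sum_k\frac{u_k}{t_k}\ge\frac{\ell p_*}\kappa.\tag{14}$$
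Its elements are unbiased, with variance at most $C\sum_ku_k^2/\Lambda^2\le Cn^{-1/2}$.

Put $T=\sum_ku_k\nu_k/t_k$. Since $\nu_k/t_k\le(1-\theta_k)(1-\theta_k^0)$,
$$T\le\sum_k\theta_k-\ell p_*.\tag{15}$$
In particular, $\|A^-\|\le T/\Lambda\le C$. We shall show that $P(A\not\succeq0)\le Ce^{-c\sqrt n}$ uniformly on $\mathcal C_\kappa$. Then $A+\|A^-\|I$ is pairwise and positive semi-definite, and has error at most $Cn^{-1/4}$.

We use Gordon's inequality in the form of Thrampoulidis, Oymak and Hassibi (2015). Let $v,w$ range over compact sets and let $\psi$ be continuous. If the matrix $G$ and the vectors $g,h$ have independent standard normal entries, then
$$P\Big(\min_v\max_w\{w^TGv+\psi(v,w)\}<x\Big)\le2P\Big(\min_v\max_w\{|v|g^Tw+|w|h^Tv+\psi(v,w)\}\le x\Big).$$

If $A\not\succeq0$, some unit vector $v$ has $\sum_k(u_k/t_k)(v^Ty_k)^2<T$. In that case
$$\min_{|v|=1}\max_{|w|\le n}\Big\{2\sum_kw_kv^Ty_k-\sum_k\frac{t_kw_k^2}{u_k}\Big\}<T.$$
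Write $y_k=\Sigma^{1/2}x_k+\sqrt{\nu_k}\tilde x_k$ with independent standard normal vectors. Put $\sigma=|\Sigma^{1/2}v|\ge\sqrt\kappa$ and $\tilde w=(\sqrt{\nu_k}w_k)_k$. Apply Gordon's inequality to $(x_k)$ in the variables $(\Sigma^{1/2}v,w)$, and then to $(\tilde x_k)$ in the variables $(v,\tilde w)$. This gives $P(A\not\succeq0)\le4P(\Phi\le T+1)$, where
$$\Phi=\min_{|v|=1}\max_{|w|\le n}\Big\{2\sigma g^Tw+2\tilde g^T\tilde w+2v^T\big(|w|\Sigma^{1/2}h+|\tilde w|\tilde h\big)-\sum_k\frac{t_kw_k^2}{u_k}\Big\}.$$

Let $\gamma_k=(\sqrt\kappa g_k+\sqrt{\nu_k}\tilde g_k)/\sqrt{t_k}$, which is standard normal, and choose $w_k=\theta_k\gamma_k/\sqrt{t_k}$. Put
$$S_1=\sum_k\theta_k\gamma_k^2,\qquad S_2=\sum_k\theta_k^2\gamma_k^2=\kappa|w|^2+|\tilde w|^2.$$
Then $\sqrt\kappa g^Tw+\tilde g^T\tilde w=S_1$ and $\sum_kt_kw_k^2/u_k=S_1-S_2$.

Given $g$ and $\tilde g$, we can write
$$|w|\Sigma^{1/2}h+|\tilde w|\tilde h=(|w|^2\Sigma+|\tilde w|^2I)^{1/2}h_0,\qquad h_0\sim N(0,I_p).$$
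The inner product of this vector with $v$ is at least $-|h_0|\{\sqrt{S_2}+(\sigma-\sqrt\kappa)|w|\}$. So the expression in braces in $\Phi$ is at least
$$S_1+S_2-2|h_0|\sqrt{S_2}+2(\sigma-\sqrt\kappa)(g^Tw-|h_0||w|).$$
Hence $\Phi\ge S_1-|h_0|^2$ whenever $|w|\le n$ and $g^Tw\ge|h_0||w|$.

The relevant means satisfy
$$ES_1=\sum_k\theta_k,\quad E|h_0|^2\le(1-\delta)p_*,\quad Eg^Tw=\sum_k\frac{\sqrt\kappa\,\theta_k}{t_k}\ge\frac{\ell p_*}{\sqrt\kappa},\quad E|w|^2\le\frac{\ell^2p_*}\kappa.$$
Each of these four variables is a sum of independent sub-exponential terms, whose norms are bounded and have squares summing to $O(\sqrt n)$. By Bernstein's inequality, for any fixed $c_0>0$, all four lie within $c_0\sqrt n$ of their means outside an event of probability $Ce^{-c\sqrt n}$. For small $c_0$ and large $n$, the two requirements on $w$ then hold, and (15) gives
$$\Phi-T\ge\delta p_*/2-2c_0\sqrt n>1.\qquad\square$$

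### A.5 Proof of Theorem 2

*Lower bound.* Here $\kappa=0$ and $t_k=\nu_k$. Let $A\succeq0$ be pairwise with $\operatorname{err}(A)\le\varepsilon$. We may assume $\varepsilon\le1/16$. Put $N=\lfloor(16\varepsilon)^{-2}\rfloor$. By (6), $\sum_ka_k\ge3/4$ and $\sum_{k\le N}|a_k|\le1/4$. In particular, $N<n$.

Let $s=\frac12\min(1,\sqrt{p/N})$ and $d_k=s\min(1,\nu_N/\nu_k)$. By (2), $\sum_kd_k^2\le Cs^2N\le Cp$. Lemmas 3 and 5 give
$$C\varepsilon\ge s\sum_ka_k\min(\nu_k,\nu_N)\ge\frac{s\nu_N}2\ge c\min\Big\{\frac1{n\varepsilon^4},\frac{\sqrt p}{n\varepsilon^3}\Big\}.$$
This is the required bound.

*Upper bound.* For $p>n^{2/5}$, use (13). Otherwise let $N=\lceil n^{1/2}p^{-1/4}\rceil\ge p$ and
$$A=\frac1N\sum_{k\le N}(y_ky_k^T-\nu_kI),$$
which has error at most $CN^{-1/2}$.

Write $Y=(y_1,\dots,y_N)=\Sigma^{1/2}G+ZV^{1/2}$, where $V=\operatorname{diag}(\nu_1,\dots,\nu_N)$ and $G,Z$ are independent standard normal matrices. Let $\Pi$ project onto the row space of $G$. From $YY^T\succeq Y(I-\Pi)Y^T$ we obtain
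$$NA\succeq\sum_{k\le N}\nu_kH_k-ZV^{1/2}\Pi V^{1/2}Z^T.$$
Bernstein's inequality on a $1/4$-net of the sphere, of size at most $9^p$, bounds the operator norm of the first term by $C\nu_N\sqrt{pN}$ in $L^2$. The projection $\Pi$ has rank $p$ and is independent of $Z$, so the operator norm of the second term is at most $C\nu_Np$ in $L^2$. Therefore $A+\|A^-\|I$ has error at most
$$C\big(N^{-1/2}+\nu_N\sqrt{p/N}\big)\le Cp^{1/8}n^{-1/4}.\qquad\square$$

### A.6 Proof of Theorem 4

We have $1-c_k\asymp k^2/n^2$. The estimator (13) therefore has error at most $C(N^{-1/2}+N^2/n^2)$, and $N=\lceil n^{4/5}\rceil$ gives the upper bound.

For the lower bound, let $A\succeq0$ be pairwise with $\operatorname{err}(A)\le\varepsilon$, where we may assume $\varepsilon\le\tau/16$. Let $a'$ be the average of $a^{ij}$ over pairs in different groups. These form a fraction $\alpha\ge1/2$ of all pairs. Let $a''$ be the average over the remaining pairs.

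For each $k$ with $a'_k<0$, reverse the sign of the $k$th basis vector of the second group. This preserves the law of $Z$, replaces $a_k'$ by $|a_k'|$, and leaves $a''$ unchanged.

Let $M$ be the projection onto the orthogonal complement of $z_1,\dots,z_n$, divided by $p-n$. It is a test matrix with $\operatorname{tr}M=1$, $\|M\|_F^2\le2/p$ and $\langle M,H_k\rangle=-1$. Since $t_k=\kappa$, Lemma 3 gives
$$\alpha\sum_k|a_k'|+(1-\alpha)\sum_ka_k''\le1+C\varepsilon.$$
By (6), both $\sum_ka_k''$ and $\sum_kc_k|a_k'|$ are at least $1-3\varepsilon/(2\tau)$. Subtracting gives $\sum_k(1-c_k)|a_k'|\le C\varepsilon$.

With $N=\lfloor(16\varepsilon)^{-2}\rfloor$, (6) also gives $\sum_{k>N}|a_k'|\ge1/2$. Thus $N^2/n^2\le C\varepsilon$, that is, $\varepsilon\ge cn^{-2/5}$. $\square$

### A.7 Proof of Theorem 5

Let $\varepsilon_L$ be the quantity to be bounded. For $1\le i\le p$, put
$$v_i=\sum_k\frac{z_{0k}z_{ik}}{\sqrt{\kappa t_{0k}}}.$$
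Then $Ev_i^2=n_0$ and $Ev_i^4\le9n_0^2$. By Lemma 1, $E[A_{0i}v_i]=\sum_ka_k^{0i}\ge1/2$.

Positive semi-definiteness gives $(\sum_iA_{0i}v_i)^2\le A_{00}\sum_{i,j}A_{ij}v_iv_j$, with sums over the liquid assets. Since $EA_{00}\le2$, Cauchy–Schwarz yields
$$\frac{p^2}8\le\sum_{i,j}E[A_{ij}v_iv_j].$$
Each diagonal term is at most $\|A_{ii}\|_2\|v_i^2\|_2\le6n_0$. For $i\ne j$, the triple $(A_{ij},Z_i,Z_j)$ is independent of $Z_0$. By Bessel's inequality,
$$E[A_{ij}v_iv_j]=\sum_k\frac{E[\Delta_{ij}z_{ik}z_{jk}]}{\kappa t_{0k}}\le\varepsilon_L\frac{\sqrt{n_0}}\kappa.$$
Hence $1/8\le6n_0/p+\varepsilon_L\sqrt{n_0}/\kappa$. The claim follows because $6n_0/p\le1/16$. $\square$

### A.8 Proof of Corollary 1

We use the deletion argument of Spencer (1972). Keep each asset independently with probability $(ps)^{-1/2}$. The expected number kept is $\sqrt{p/s}$. The expected number of triples $(\{i,j\},l)$ with $l\in B_{ij}$ and all three assets kept is at most $\frac12\sqrt{p/s}$.

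Delete one asset from each such triple. For some outcome, this leaves at least $\frac12\sqrt{p/s}\ge2p_*$ assets containing no such triple. Make all other assets independent with unit variance, and absorb them into $\omega$. The remaining block of $A$ is pairwise and positive semi-definite, so Theorem 1 applies. $\square$
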